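\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\overline{x}}
\newcommand{\og}{\overline{g}}
\newcommand{\oD}{\overline{\Delta}}

\begin{document}
\title{Sharp High-Probability Analysis of Stochastic Accelerated Gradient Methods for Generalized Smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the complexity of the Randomized Stochastic Accelerated Gradient (RSAG) method with adaptive step sizes depends on the failure probability $\delta$. The objective is non-convex and $(L_0,L_1)$-smooth, the squared gradient noise is at most $A(f-f^*)+B\|\nabla f\|^2+C$, and the step size parameter is a fixed $\eta\le 1/(64L_1)$. If $B<1$, the number of iterations needed to reach a given accuracy is polylogarithmic in $1/\delta$. If $B>1$, its worst-case value is a power of $1/\delta$, with exponent
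\[
(1+o(1))\,\frac{2m\,\eta^2L_1^2}{\log(1+B^{-1/2})}\qquad\text{as }\sqrt B\,\eta^2L_1^2\to0,
\]
where $m=3$ if $A>0$ and $m=2$ if $A=0$. Outside this limit, our bounds on the exponent match up to an absolute constant. The underlying convergence rate holds for all horizons simultaneously and improves that of Yu, Hong and Lin. We also give a rate for convex objectives and, for constant step sizes, a non-convex rate whose leading term contains neither logarithms nor $L_1$. AdaGrad-Norm and SGD are covered as special cases.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}f(x),
\end{equation}
where $f$ may be non-convex and is accessed through unbiased stochastic gradients $g(x;z)$. Stochastic Gradient Descent (SGD) moves against the current stochastic gradient $g_t$. Its step size is often a constant, or is given by the AdaGrad-Norm rule \cite{streeter,ward},
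\begin{equation}\label{adaptive}
\eta_t=\frac{\eta}{G_t},\qquad G_t^2=G_0^2+\sum_{k=1}^t\|g_k\|^2,\qquad \eta,G_0>0.
\end{equation}

We work with the almost-sure form of the relaxed affine variance model \cite{khaled,hong},
\begin{equation}\label{noise}
\|g(x;z)-\nabla f(x)\|^2\le A(f(x)-f^*)+B\|\nabla f(x)\|^2+C,
\end{equation}
and with the generalized smoothness of \cite{zhang1}, written in integrated form as in \cite{vankov}.

\begin{definition}\label{def}
Let $L_0,L_1>0$. A differentiable function $f$ is $(L_0,L_1)$-smooth if, for all $x,y\in\R^d$,
\[
\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\,\frac{e^{L_1\|y-x\|}-1}{L_1}.
\]
\end{definition}

By Gr\"onwall's inequality, this holds for every $C^2$ function with $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$. The definition in \cite{zhang2,yhl} asks for $\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\|y-x\|$ when $\|y-x\|\le1/L_1$. It implies ours with the same constants, as one sees by cutting a segment into short pieces.

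Yu, Hong and Lin \cite{yhl} analyzed the RSAG method of \cite{gl} in this setting. They bounded the average squared gradient norm over $T$ iterations with probability $1-\delta$. The leading terms of their bounds have orders
\begin{equation}\label{old}
\frac{\sqrt A\log^3\frac T\delta+\sqrt C\log\frac T\delta}{\sqrt T}
\qquad\text{and}\qquad
\log^2\frac T\delta\,\log T\,\sqrt{\frac{A\log\frac T\delta+C}{T}}
\end{equation}
for constant and adaptive step sizes, respectively. In the adaptive case, their admissible $\eta$ depends on all problem parameters, and it vanishes as $T\to\infty$ or $\delta\to0$. This leaves open what confidence the method provides for a given $\eta$. We answer this question, and the answer is governed by the exponent
\begin{equation}\label{chistar}
\chi_*=\frac{2\eta^2L_1^2}{\log(1+B^{-1/2})}.
\end{equation}
Our contributions are the following.
\begin{enumerate}[(a)]
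\item For constant step sizes, we replace the first term in \eqref{old} by $\sqrt{L_0\Delta(A\Delta+C)/T}$, where $\Delta$ bounds the initial gap. The confidence level enters only through an additive term of order $\log(1/\delta)/T$ (Theorem \ref{thm1}).
\item For adaptive step sizes with $\eta\le1/(64L_1)$, we prove a rate of order
\[
\log T\,\sqrt{\frac{A\log T+C}{T}}+\frac{\log^2T}{T}
\]
in $T$, valid for all horizons on a single event. Its dependence on $1/\delta$ is polylogarithmic for $B<1$, and polynomial of degree $\cO(\chi_*)$ for $B\ge1$ (Theorem \ref{thm2}). Theorem \ref{thm3} treats convex objectives.
\item Our main result shows that this dependence is sharp. For $B>1$, the worst-case iteration complexity is $\delta^{-(3+o(1))\chi_*}$ if $A>0$ and $\delta^{-(2+o(1))\chi_*}$ if $A=0$, where first $\delta\to0$ and then $\chi_*\to0$. The lower bound applies even to the best iterate (Theorem \ref{thm4}).
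\item For $B>1$, the largest $\eta$ that gives polylogarithmic dependence on $1/\delta$ has order $1/(L_1B^{1/4}\sqrt{\log(1/\delta)})$, up to a factor $\sqrt{\log\log(1/\delta)}$ (Corollary \ref{cor}).
\end{enumerate}

Section \ref{sec:disc} discusses earlier work, and Section \ref{sec:pre} states the assumptions and the algorithm. The theorems appear in Section \ref{sec:main} and are proved in Sections \ref{sec:const}--\ref{sec:lower}. Three auxiliary lemmas are collected in the appendix.

\paragraph{Notations}
We write $[T]=\{1,\dots,T\}$, and $\E_t$ denotes the expectation given $z_1,\dots,z_{t-1}$. A quantity determined by these samples is called predictable. Unless stated otherwise, $\cO(\cdot)$ hides only absolute constants. Throughout, $\delta\in(0,1)$ and $\ell=\log(8/\delta)$.

\section{Discussions}\label{sec:disc}
\paragraph{Adaptive Step Sizes under Generalized Smoothness}
Attia and Koren \cite{attia} proved bounds polylogarithmic in $1/\delta$ for AdaGrad-Norm on Lipschitz smooth functions, with $A=0$ and arbitrary $B$ and $\eta$. Theorem \ref{thm4} shows that this property is lost under generalized smoothness. In that setting, \cite{faw,wang} assumed only the expected form of \eqref{noise}, with $A=0$, and obtained bounds polynomial in $1/\delta$. For general objectives, \cite{faw} needs $B<1$, while \cite{wang} needs $\eta\le\cO(1/((1+B)L_1))$. The latter paper also shows that some restriction on $\eta$ is necessary. The polylogarithmic bounds of \cite{hong,yhl} use an $\eta$ that shrinks with $T$ and $1/\delta$. Lower bounds for AdaGrad variants in terms of the accuracy and the initial gap are given in \cite{crawshaw}.

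\paragraph{Polynomial Tails}
The closest negative result is due to Faw, Rout, Caramanis and Shakkottai \cite[Lemmas 34 and 39]{faw}. They use multiplicative noise to drive AdaGrad-Norm up an exponential function, and they identify the scale $\eta\approx1/(L_1B^{1/4})$. Our lower bound borrows this mechanism. Their estimate of the growth after $n$ steps is $\exp(\Omega(\eta L_1\sqrt n))$, which does not give a power law. We show that the growth is about $\exp(2\eta^2L_1^2n)$, convert it into a long delay, and prove a matching upper bound for all instances. Polynomial dependence on $1/\delta$ is known for AdaGrad-Norm when the noise itself is heavy-tailed \cite{chezhegov}. Multiplicative noise is also known to produce heavy tails in the stationary law of SGD \cite{gurbuz}.

\paragraph{Other Methods}
Under bounded variance $\sigma^2$, Liang and Luo \cite{liang} showed that the optimal complexity of reaching expected gradient norm $\varepsilon$ has order $(L_0\Delta\varepsilon^{-2}+L_1\Delta\varepsilon^{-1})(1+\sigma^2\varepsilon^{-2})$. It is attained by mini-batch normalized SGD. For convex problems, accelerated rates under related assumptions are proved in \cite{yulin,lobanov}, with other schedules or with clipping. Our convex result keeps the schedule of \cite{yhl} and is not accelerated. Table \ref{tab} compares the guarantees for the step size \eqref{adaptive}.

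\begin{table}[h]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\caption{Adaptive step sizes on non-convex $(L_0,L_1)$-smooth functions.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
&Noise&$\eta$ depends on&Complexity in $\delta$\\\hline
\cite{faw}&expected, $A=0$, $B<1$&$L_1,B$&polynomial\\\hline
\cite{wang}&expected, $A=0$&$L_1,B$&polynomial\\\hline
\cite{yhl}&\eqref{noise}&$L_0,L_1,A,B,C,\Delta,T,\delta$&polylogarithmic\\\hline
Thm \ref{thm2}&\eqref{noise}, $B<1$&$L_1$&polylogarithmic\\\hline
Thm \ref{thm4}&\eqref{noise}, $B>1$&$L_1$&$\delta^{-(m+o(1))\chi_*}$, sharp\\\hline
Cor \ref{cor}&\eqref{noise}, $B>1$&$L_1,B,\delta$&polylogarithmic\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}
\paragraph{Assumptions}
An \emph{instance} consists of a function $f$, a starting point $x_1$ and a measurable oracle $g$, called with i.i.d.\ samples $z_t$. All results assume the following.
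\begin{enumerate}
\item \textbf{Objective:} $f$ is $(L_0,L_1)$-smooth and $f^*=\inf f>-\infty$.
\item \textbf{Unbiasedness:} $\E_z[g(x;z)]=\nabla f(x)$ for every $x$.
\item \textbf{Noise:} for some $A,B,C\ge0$ and every $x$, \eqref{noise} holds almost surely.
\end{enumerate}

\begin{algorithm}[H]
\caption{RSAG \cite{gl}}\label{alg}
\begin{algorithmic}[1]
\Require $\tilde x_1=x_1$, weights $\alpha_t$, step sizes $\theta_t$ and $\gamma_t$.
\For{$t=1,2,\dots$}
\State $\ox_t=\alpha_tx_t+(1-\alpha_t)\tilde x_t$ and $g_t=g(\ox_t;z_t)$;
\State $x_{t+1}=x_t-\theta_tg_t$ and $\tilde x_{t+1}=\ox_t-\gamma_tg_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{yhl}, we always take $\alpha_t=2/(t+1)$ and $\gamma_t=(1+\iota\alpha_t)\theta_t$, with a fixed $\iota\in\{0,1\}$. For $\iota=0$, the method is SGD when $\theta_t=\eta$ and AdaGrad-Norm when $\theta_t=\eta_t$. Every upper and lower bound below holds for both values of $\iota$.

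\section{Main Results}\label{sec:main}
We write $F=f-f^*$, $\oD_t=F(\ox_t)$, $\og_t=\nabla f(\ox_t)$, $p_t=\|\og_t\|$ and $\xi_t=g_t-\og_t$.

\subsection{Results of RSAG with Constant Step Sizes}
\begin{theorem}\label{thm1}
Let $T\ge1$, and let $\Delta>0$ satisfy $\Delta\ge\oD_1$. Put $\sigma^2=A\Delta+C$, $P^2=L_0\Delta+L_1^2\Delta^2$ and
\[
\mathcal E=\sqrt{\frac{L_0\Delta\sigma^2}{T}}+\Big(\frac{L_1\Delta\sigma^2}{T}\Big)^{2/3}+\frac{P^2+(\sigma^2+BP^2)\ell}{T}.
\]
Run Algorithm \ref{alg} with $\theta_t=\eta=10^{-3}\Delta/(T\mathcal E)$. Then, with probability at least $1-\delta$,
\[
\max_{t\in[T]}\oD_t\le4\Delta\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\|\nabla f(\ox_t)\|^2\le\cO(\mathcal E).
\]
\end{theorem}

Compared with \cite[Theorem 1]{yhl}, the factors $\log T$ are gone, and the $T^{-1/2}$ term depends on neither $\delta$ nor $L_1$. The first two terms of $\mathcal E$ correspond to the two noise terms in the complexity of \cite{liang}. Their lower bound allows a larger class of oracles, so it does not prove optimality here.

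\subsection{Results of RSAG with Adaptive Step Sizes}
\subsubsection*{Non-convex Optimization}
\begin{theorem}\label{thm2}
Let $\beta\in(0,1/2]$, and run Algorithm \ref{alg} with $\theta_t=\eta_t$, any $G_0>0$ and $\eta\le\beta/(32L_1)$. With a suitable absolute constant $c_0$, set
\[
(\nu,\chi)=\begin{cases}\big(\sqrt{\ell/(1-B)},\ 0\big),&B<1,\\ \big(1,\ c_0\sqrt B\,\eta^2L_1^2/\beta\big),&B\ge1,\end{cases}
\qquad
\Theta=\oD_1+\frac{\nu^2(L_0+A)}{L_1^2}+\frac{\nu\sqrt C}{L_1}.
\]
The number $D$ defined in \eqref{D} satisfies
\begin{equation}\label{Dorder}
D\le\cO\bigg(\Theta\Big(1+\frac{(1+B)\ell L_1\Theta}{G_0}\Big)^{2\beta}\Big(\frac8\delta\Big)^{\chi}\bigg).
\end{equation}
Put $D_T=6D+2L_0\eta^2\log T$. With probability at least $1-\delta$, simultaneously for all $T\ge1$, we have $\oD_T\le D_T$ and
\begin{equation}\label{rate}
\frac1T\sum_{t=1}^T\|\nabla f(\ox_t)\|^2\le\cO\bigg(\frac{D_T}{\eta}\sqrt{\frac{AD_T+C}{T}}+\frac1T\Big(G_0+\frac{(1+B)\ell D_T}{\eta}\Big)^2\bigg).
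\end{equation}
\end{theorem}

The parameter $\beta$ belongs to the analysis only, and $\beta=1/2$ allows every $\eta\le1/(64L_1)$. As a function of $T$, the leading term of \eqref{rate} improves \cite[Theorem 3]{yhl} by a factor $\log^2T$. The dependence on the remaining parameters is not comparable term by term, because \eqref{Dorder} contains a small power of $1/G_0$.

\subsubsection*{Convex Optimization}
\begin{theorem}\label{thm3}
In the setting of Theorem \ref{thm2}, let $f$ be convex with a minimizer $x^*$. For each $T\ge1$, with probability at least $1-\delta$,
\[
f\Big(\frac1T\sum_{t=1}^T\ox_t\Big)-f^*\le\cO\bigg(\frac{\mathcal RG_0+\mathcal R^2\hat A}{T}+\mathcal R\sqrt{\frac CT}\bigg),
\]
where $\hat A=A+4(1+B)(L_0+L_1^2D_T)$ and
\[
\mathcal R\le\cO\bigg(\frac{\|x_1-x^*\|^2}{\eta}+\eta\ell^2\Big(1+\log T+\frac{(1+B)L_1^2D^2}{G_0^2}\Big)\bigg).
\]
\end{theorem}

This extends \cite[Theorem 4]{yhl} to a fixed $\eta$, with a single factor $\log T$ in the leading term.

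\subsection{Results on the Dependence on the Confidence Level}
Fix $L_0,L_1,A,B,C,\eta,G_0$, a gap bound $\Delta>0$ and an accuracy $\varepsilon>0$. Let $\mathcal N(\delta)$ be the smallest $T$ such that Algorithm \ref{alg} with $\theta_t=\eta_t$ satisfies
\begin{equation}\label{Ndef}
\mathbb P\Big(\frac1T\sum_{t=1}^T\|\nabla f(\ox_t)\|^2\le\varepsilon^2\Big)\ge1-\delta
\end{equation}
on every instance with $\oD_1\le\Delta$, in every dimension.

\begin{theorem}\label{thm4}
Let $\eta\le1/(64L_1)$ and $\varepsilon\le L_1\Delta/10$. Put $m=3$ if $A>0$ and $m=2$ if $A=0$.
\begin{enumerate}[(i)]
\item If $B<1$, then $\mathcal N(\delta)$ is bounded by a polynomial in $\log(1/\delta)$.
\item If $B>1$, then
\[
\frac{m\chi_*}{1+6\eta L_1}\le\liminf_{\delta\to0}\frac{\log\mathcal N(\delta)}{\log(1/\delta)}\le\limsup_{\delta\to0}\frac{\log\mathcal N(\delta)}{\log(1/\delta)}\le\cO(\chi_*).
\]
\item For every $\zeta'>0$ there is $c(\zeta')>0$, depending only on $\zeta'$, such that the upper limit in (ii) is at most $(1+\zeta')m\chi_*$ whenever $\chi_*\le c(\zeta')$.
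\end{enumerate}
The same statements hold if the average in \eqref{Ndef} is replaced by the minimum over $t\in[T]$. The lower bound holds already in dimension three.
\end{theorem}

For $B\ge1$ we have $2\sqrt B\eta^2L_1^2\le\chi_*\le3\sqrt B\eta^2L_1^2$. Hence the bounds in (ii) and (iii) agree to first order as $\chi_*\to0$, uniformly in $B$. The exponent does not vanish as $B\downarrow1$, so the transition at $B=1$ is discontinuous. The gap-dependent noise term also has a real cost: any $A>0$ multiplies the first-order exponent by $3/2$.

The hard functions satisfy $\|\nabla^2f\|\le L_1\|\nabla f\|$. If they are built with $L_1\log2$ in place of $L_1$, they satisfy the definition of smoothness in \cite{yhl}. The exponent therefore has order $\chi_*$ in that smaller class too.

\begin{corollary}\label{cor}
Let $B>1$ and $a=\min\{1,\sqrt B-1\}$.
\begin{enumerate}[(i)]
\item If $\eta\le1/(64L_1B^{1/4}\sqrt\ell)$, then Theorems \ref{thm2} and \ref{thm3} hold with $\beta=1/2$ and $(8/\delta)^\chi\le\cO(1)$.
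\item If $\eta\le\min\{1/(6L_1),a\Delta/(2G_0)\}$, there are a one-dimensional instance with $\oD_1=\Delta$ and an index $t\le1+\frac12\sqrt B\log\frac1\delta$ such that, with probability at least $\delta$,
\[
\|\nabla f(\ox_t)\|\ge L_1\Delta\exp\Big(\tfrac12\sqrt B\,\eta^2L_1^2\log\tfrac1\delta-1\Big).
\]
\end{enumerate}
\end{corollary}

In the range of (ii), a rate polylogarithmic in $T/\delta$ thus forces $\sqrt B\eta^2L_1^2\log(1/\delta)$ to grow at most like $\log\log(1/\delta)$.

\section{Analysis of Algorithms with Constant Step Sizes}\label{sec:const}
We follow \cite{attia,yhl} in bounding the function value gap by induction. The gain comes from keeping the local smoothness $L_0+L_1p_t$ inside the sum, where the descent term can absorb most of it.

We first describe the momentum, for either choice of step sizes. Put $s_t=-\theta_tg_t$, $e_t=\ox_t-x_t$ and $d_t=\|e_{t+1}-e_t\|$. The formula for $e_t$ below is from \cite{gl,kavis}.

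\begin{proposition}\label{mom}
Let $c_{t,k}=2k/(t(t+1))$. Then $e_t=\iota\sum_{k<t}c_{t,k}s_k$, where $\sum_{k<t}c_{t,k}\le1$ and $\sum_{t>k}c_{t,k}\le2$. Moreover,
\[
\|e_t\|\le\max_{k<t}\|s_k\|,\qquad\|e_t\|^2\le\sum_{k<t}c_{t,k}\|s_k\|^2,\qquad d_t\le\|e_t\|-\|e_{t+1}\|+2\alpha_t\|s_t\|.
\]
\end{proposition}
\begin{proof}
The updates give $e_1=0$ and $e_{t+1}=(1-\alpha_{t+1})(e_t+\iota\alpha_ts_t)$, and the formula follows by induction. The two sums equal $(t-1)/(t+1)$ and $2k/(k+1)$. Convexity gives the first two inequalities. For the third, combine $d_t\le\alpha_{t+1}\|e_t\|+\alpha_t\|s_t\|$ with $\|e_{t+1}\|\le(1-\alpha_{t+1})\|e_t\|+\alpha_t\|s_t\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
With $c=10^{-3}$, the choice of $\eta$ gives
\begin{equation}\label{steps}
\eta^2L_0\sigma^2T\le c^2\Delta,\qquad\eta^3L_1^2\sigma^4T\le c^3\Delta,\qquad\eta\big(P^2+(\sigma^2+BP^2)\ell\big)\le c\Delta.
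\end{equation}
Whenever $\oD_t\le4\Delta$, Lemma \ref{smooth} and \eqref{noise} yield
\[
p_t\le8P,\qquad L_0+L_1p_t\le9P^2/\Delta,\qquad\|\xi_t\|^2\le4\sigma^2+Bp_t^2\le64(\sigma^2+BP^2).
\]
In that case we also have $\|s_t\|^2\le\eta^2(8\sigma^2+2(1+B)p_t^2)$ and
\begin{equation}\label{short}
\|s_t\|\le\eta\big(2\sigma+8(1+\sqrt B)P\big)\le\frac{13\eta(\sigma^2+(1+B)P^2)}{P}\le\frac{13c\Delta}{P}\le\frac{13c}{L_1}.
\end{equation}
Apply Lemma \ref{ville}(ii) with $\mu=1$ to $-\la\og_t,\xi_t\ra\mathbf 1\{\oD_t\le4\Delta\}$, and work on the resulting event.

Suppose that $\oD_t\le4\Delta$ for $t\in[n]$, where $n\le T$. Then
\[
-\eta\sum_{t=1}^n\la\og_t,\xi_t\ra\le\frac\eta2\sum_{t=1}^np_t^2+64c\Delta.
\]
By Proposition \ref{mom}, the bound \eqref{short} also holds for $\|e_t\|$ when $t\le n+1$. We compare the gradient along $[x_t,x_{t+1}]$ with $\og_t$ using Lemma \ref{smooth}(i), and obtain
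\[
f(x_{t+1})-f(x_t)\le\la\og_t,s_t\ra+(L_0+L_1p_t)(\|e_t\|^2+2\|s_t\|^2).
\]
By Proposition \ref{mom} and \eqref{steps}, the last term sums over $t\in[n]$ to at most
\[
24\eta^2\sigma^2\sum_{t=1}^n(L_0+L_1p_t)+72c\eta\sum_{t=1}^np_t^2.
\]
Young's inequality gives $24\eta^2\sigma^2L_1p_t\le\eta p_t^2/8+1152\eta^3L_1^2\sigma^4$. Therefore
\begin{equation}\label{constsum}
F(x_{n+1})+\frac\eta4\sum_{t=1}^np_t^2\le(1+64c+24c^2+1152c^3)\Delta\le2\Delta.
\end{equation}
It follows that $\|\nabla f(x_{n+1})\|\le4P$. Lemma \ref{smooth}(i) then gives $\oD_{n+1}\le(2+52c+845c^2)\Delta\le4\Delta$, which closes the induction. The rate is \eqref{constsum} with $n=T$.
\end{proof}

\section{Analysis of Algorithms with Adaptive Step Sizes}\label{sec:ada}
\subsection{Non-convex Optimization}
The proof has two stages. In the first, we study the logarithm of the gap and show that the gap grows at most like $G_t^\beta$ (Proposition \ref{growth}). This stage determines the power of $1/\delta$. Since $\beta<1$, the accumulator $G_t$ dominates every single stochastic gradient once it passes a deterministic level. In the second stage, an induction bounds the gap from that time on (Proposition \ref{stable}).

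\paragraph{Parameters}
For $\nu\ge1$, define
\[
K=\frac{\nu^2(L_0+A)}{L_1^2}+\frac{\nu\sqrt C}{L_1},\quad W=F+K,\quad w_t=W(\ox_t),\quad\Lambda=\Big(1+\frac1\nu\Big)L_1,\quad\kappa=\Lambda\eta.
\]
We treat three settings at once. Settings I and II give Theorem \ref{thm2}, and Setting III gives Theorem \ref{thm4}(iii).
\begin{center}
\begin{tabular}{c|c|ccccc}
Setting&&$\zeta$&$\nu$&$\lambda$&$b$&$\omega$\\\hline
I&$B<1$&$1/2$&$\sqrt{\ell/(1-B)}$&$L_1/\sqrt\ell$&$3$&$2$\\
II&$B\ge1$&$1/2$&$1$&$\Lambda$&$2+\sqrt B$&$2$\\
III&$B\ge1$&in $(0,1/2]$&$1/\zeta$&$\Lambda$&$1+\sqrt B+\zeta$&$0$
\end{tabular}
\end{center}
Put
\begin{equation}\label{q}
b'=(1+\zeta)b,\qquad q=\frac{2\beta(1-\zeta)^2}{\lambda^2\eta^2}\log\frac{b'}{b'-1}.
\end{equation}
Throughout this section we assume
\begin{equation}\label{standing}
\kappa\le\zeta\beta/8,\qquad\text{and in Setting III also}\qquad q\beta\zeta/4\ge\log(1+1/\zeta).
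\end{equation}
In Settings I and II this follows from $\eta\le\beta/(32L_1)$. In all settings, $\kappa\le1/32$, $b\ge2$ and $\lambda\le\Lambda$.

The choice of $K$ gives $AF+C\le(L_1W/\nu)^2$. Together with Lemma \ref{smooth}(ii), this shows that
\begin{equation}\label{basic}
\|\nabla f\|\le\Lambda W,\qquad L_0\le\Lambda^2K,\qquad p_t+\|\xi_t\|\le b\Lambda w_t.
\end{equation}
In particular, $\log W$ is $\Lambda$-Lipschitz.

Call an index $t$ \emph{risky} if $0<p_t\le\lambda w_t$, and \emph{safe} otherwise. This property is predictable, and
\begin{equation}\label{dich}
\la\og_t,g_t\ra\ge0\ \text{ if $t$ is safe},\qquad y_t:=\frac{\|g_t\|}{b\lambda w_t}\le1\ \text{ if $t$ is risky}.
\end{equation}
In Settings II and III, \eqref{dich} follows from \eqref{basic}. In Setting I, it follows from $\|\xi_t\|^2\le(1-B)\lambda^2w_t^2+Bp_t^2\le\max\{\lambda w_t,p_t\}^2$.

\paragraph{The logarithmic potential}
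Let $r_t=\|g_t\|^2/G_t^2$. Then $\|s_t\|=\eta\sqrt{r_t}\le\eta$ and $\|e_t\|\le\eta$. Since $G_{t-1}^2=(1-r_t)G_t^2$, we have
\begin{equation}\label{rfacts}
r_t\le2\log\frac{G_t}{G_{t-1}},\qquad\|g_t\|\Big(\frac1{G_{t-1}}-\frac1{G_t}\Big)\le r_t^{3/2}\quad\text{if }r_t\le\tfrac12.
\end{equation}
Put $X_t=\la\og_t,s_t\ra/w_t$. We have $\ox_{t+1}=\ox_t+s_t+(e_{t+1}-e_t)$, so Lemma \ref{smooth}(i) and \eqref{basic} give
\[
\log(w_{t+1}/w_t)\le X_t+2\kappa^2r_t+\Lambda d_t.
\]
Proposition \ref{mom} gives $\Lambda d_t\le\Lambda\|e_t\|-\Lambda\|e_{t+1}\|+\kappa(\alpha_t^2+r_t)$. We absorb the momentum into the predictable quantity
\[
U_t=w_t\exp\Big(\Lambda\|e_t\|+\kappa\sum_{k\ge t}\alpha_k^2\Big).
\]
As $\sum_k\alpha_k^2<3$, it satisfies
\begin{equation}\label{U}
w_t\le U_t\le e^{4\kappa}w_t,\qquad\log(U_{t+1}/U_t)\le X_t+2\kappa r_t.
\end{equation}
Finally, define
\[
Y_t=X_t-(\beta/2-2\kappa)r_t,\qquad j_t=y_t\mathbf 1\{t\text{ is risky and }r_t>\zeta\}.
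\]
The next lemma is the source of the sharp constant.

\begin{lemma}\label{onestep}
For every $t$, we have $\E_t\exp(qY_t-\omega j_t)\le1$.
\end{lemma}
\begin{proof}
At a safe index, $Y_t\le0$. Let $t$ be risky, and put $\rho=p_t/(\lambda w_t)\in(0,1]$ and $Z=\la\og_t,g_t\ra/p_t^2$. Then $\E_tZ=1$. Define the predictable real number $n>1$ by
\[
1-1/n=(1-1/b')^{\rho^2}.
\]
The function $-\log(1-x)/x^2$ decreases on $(0,1/2]$, so $(1-1/b')^{\rho^2}\ge1-\rho/b'$. Hence $n\ge b'/\rho$, and
\[
|Z|\le by_t/\rho\le ny_t/(1+\zeta)\le n.
\]
Let $h=p_t/G_{t-1}$, $c=\beta(1-\zeta)^2/2$ and $a=2ch/(\lambda\eta\rho)$. These are predictable, so the variable
\[
V=1-\frac{2a}{1+2a}\cdot\frac{Z-1}{n-1}
\]
has $\E_tV=1$. It also satisfies $V\ge1-|Z|/n\ge1-y_t/(1+\zeta)$. It suffices to prove that $\exp(qY_t-\omega j_t)\le V$.

\emph{Case 1: $r_t\le\zeta$.} By \eqref{rfacts}, $X_t\le-\lambda\eta\rho hZ+\kappa r_t$. Moreover, $r_t\ge(1-\zeta)h^2Z^2$ and $\beta/2-3\kappa\ge\beta(1-\zeta)/2$. Thus
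\[
Y_t\le-\lambda\eta\rho hZ-ch^2Z^2=-\frac{\lambda^2\eta^2\rho^2}{4c}(2aZ+a^2Z^2).
\]
By \eqref{q}, $e^{qY_t}\le(1-1/n)^{2aZ+a^2Z^2}$. Lemma \ref{scalar} bounds this by $V$.

\emph{Case 2: $r_t>\zeta$.} Since $X_t\le\kappa\sqrt{r_t}$, condition \eqref{standing} gives
\[
Y_t\le r_t\big(\kappa/\sqrt\zeta+2\kappa-\beta/2\big)\le-\beta\zeta/4.
\]
In Settings I and II, $\exp(qY_t-\omega j_t)\le e^{-2y_t}\le1-2y_t/3\le V$. In Setting III, \eqref{standing} gives $e^{qY_t}\le\zeta/(1+\zeta)\le V$.
\end{proof}

We next bound the total correction $\sum_tj_t$. The idea is that the ratio $G_{t-1}/U_t$ is a submartingale: in its increment, the factor $G_t$ cancels the random denominator of the step size.

\begin{lemma}\label{jumps}
In Settings I and II, $\sum_{t\ge1}j_t\le300\ell$ with probability at least $1-2e^{-\ell}$.
\end{lemma}
\begin{proof}
Define
\[
v_t=\frac{G_{t-1}}{b\lambda U_t},\qquad h_t=\frac{G_t-G_{t-1}}{b\lambda U_t},\qquad N_t=-(v_t+h_t)X_t=\frac{\eta\la\og_t,g_t\ra}{b\lambda U_tw_t}.
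\]
Then $\E_tN_t\ge0$ and $(v_t+h_t)r_t\le2h_t$. By \eqref{U},
\[
v_{t+1}\ge(v_t+h_t)(1-X_t-2\kappa r_t)\ge v_t+h_t/2+N_t.
\]
Let $\phi_t=4/(v_t+4)\in(0,1]$. We claim that
\begin{equation}\label{phi}
\E_t\phi_{t+1}\le\phi_t-\E_tj_t/75.
\end{equation}
At a safe index this is clear, since $v_{t+1}\ge v_t$ and $j_t=0$.

At a risky index, write $u=v_t+4$ and $x=h_t/2+N_t$. We have $h_t\le1$, $|N_t|\le\kappa$ and $N_t^2\le\kappa^2h_t(2v_t+h_t)$. Hence $x^2\le h_tu(1/8+4\kappa^2)$ and $u+x\ge0.99u$, so that $x^2/(u+x)\le h_t/4$. Consequently,
\[
\phi_{t+1}\le\frac4{u+x}=\frac4u-\frac{4x}{u^2}+\frac{4x^2}{u^2(u+x)}\le\phi_t-\frac{h_t+4N_t}{u^2}.
\]
If $j_t>0$, then $G_{t-1}<\|g_t\|$. In that case $u\le5$ and $h_t\ge e^{-4\kappa}y_t/(1+\sqrt2)\ge y_t/3$. Thus $h_t/u^2\ge j_t/75$ always, and \eqref{phi} follows.

Using $e^{j_t/300}-1\le j_t/150$ and \eqref{phi}, we obtain $\E_t[e^{j_t/300}(1+\phi_{t+1})]\le1+\phi_t$. So $(1+\phi_{n+1})\exp(\sum_{t\le n}j_t/300)$ is a nonnegative supermartingale with initial value at most $2$. Ville's inequality completes the proof.
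\end{proof}

\begin{proposition}\label{growth}
Let $W_0=2w_1\exp((1+300\omega)\ell/q)$. With probability at least $1-3e^{-\ell}$,
\[
w_t\le W_0\,(G_{t-1}/G_0)^\beta\qquad\text{for all }t\ge1.
\]
\end{proposition}
\begin{proof}
By Lemmas \ref{onestep}, \ref{jumps} and \ref{ville}(i), all partial sums of $Y_t$ are at most $(1+300\omega)\ell/q$ with the stated probability. By \eqref{U} and \eqref{rfacts},
\[
\log\frac{U_t}{U_1}\le\sum_{k<t}\Big(Y_k+\frac\beta2r_k\Big)\le\sum_{k<t}Y_k+\beta\log\frac{G_{t-1}}{G_0}.
\]
It remains to use $w_t\le U_t$ and $U_1\le2w_1$.
\end{proof}

For the second stage, define
\begin{equation}\label{D}
D=W_0\max\Big\{1,\frac{81b^2\ell\Lambda W_0}{G_0}\Big\}^{\frac\beta{1-\beta}},\qquad G_*=81b^2\ell\Lambda D,\qquad M=9b\Lambda D.
\end{equation}
These numbers satisfy
\begin{equation}\label{ids}
W_0\Big(\frac{\max\{G_0,G_*\}}{G_0}\Big)^\beta=D,\qquad\ell M^2=\Lambda DG_*,\qquad\ell M\le\frac{G_*}{18}.
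\end{equation}
Let $\tau=\inf\{t\ge1:G_t>G_*\}$, which may be infinite, and recall that $D_T=6D+2L_0\eta^2\log T$.

\begin{proposition}\label{stable}
With probability at least $1-4e^{-\ell}$, the following statements hold. We have $w_t\le D$ for $t\le\tau$, and $b\Lambda w_t\le G_{t-1}$ for $t>\tau$. For every $T\ge1$,
\[
w_T\le D_T,\qquad\sum_{\tau<t\le T}\frac{p_t^2}{G_{t-1}}\le\frac{2D_T}\eta,\qquad\sum_{\tau<t\le T}r_t^{3/2}\le1,\qquad\sum_{\tau<t\le T}r_t\le\frac43\log T.
\]
\end{proposition}
\begin{proof}
Put $M_t=b\Lambda w_t$. The indicator of $\{t>\tau\}$ is predictable. By Lemma \ref{ville}(ii) with $\mu=\ell/D$, with probability at least $1-e^{-\ell}$ and for all $n$,
\begin{equation}\label{mart}
-\sum_{\tau<t\le n}\frac{\eta\la\og_t,\xi_t\ra}{G_{t-1}}\le\frac\ell{2D}\sum_{\tau<t\le n}\frac{\eta^2p_t^2M_t^2}{G_{t-1}^2}+D.
\end{equation}
We work on this event and on that of Proposition \ref{growth}. By \eqref{ids}, $w_t\le D$ for $t\le\tau$. Nothing more is needed if $\tau=\infty$, so let $\tau$ be finite. Since $\|\ox_{\tau+1}-\ox_\tau\|\le3\eta$, we have $w_{\tau+1}\le e^{3\kappa}D\le2D$.

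We prove by induction on $n>\tau$ that
\begin{equation}\label{hyp}
w_t\le9D(G_{t-1}/G_*)^{1/4}\qquad\text{for }\tau<t\le n.
\end{equation}
Assume \eqref{hyp}, and let all unmarked sums run over $\tau<t\le n$. Then $M_t\le M(G_{t-1}/G_*)^{1/4}\le G_{t-1}$. By \eqref{ids},
\[
\frac{M_t^2}{G_{t-1}}\le\frac{\Lambda D}\ell,\qquad\sqrt{r_t}\le\frac1{18}\Big(\frac{G_t}{G_*}\Big)^{-3/4},\qquad G_{t-1}r_t\le\Lambda D\Big(\frac{G_t}{G_*}\Big)^{-1/2}.
\]
For $a>0$, \eqref{rfacts} gives $\sum r_t(G_t/G_*)^{-a}\le2\int_1^\infty x^{-1-a}\,dx=2/a$. Hence
\begin{equation}\label{sums}
\sum r_t^{3/2}\le1,\qquad\sum G_{t-1}r_t^2\le4\Lambda D.
\end{equation}
Proposition \ref{mom}, H\"older's inequality and $(\sum_{t\ge1}\alpha_t^{3/2})^{2/3}\le3$ now give
\begin{equation}\label{variation}
\Lambda\sum d_t\le\kappa+2\kappa\sum\alpha_t\sqrt{r_t}\le7\kappa.
\end{equation}

As $\log W$ is $\Lambda$-Lipschitz, $w_{t+1}\le W(\ox_t+s_t)+\Lambda d_tw_{t+1}$. We bound $W(\ox_t+s_t)$ by Lemma \ref{smooth}(i), replace $G_t$ by $G_{t-1}$ in the linear term using \eqref{rfacts}, and apply Young's inequality to $L_1p_t\eta^2r_t$. The result is
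\begin{align*}
w_{t+1}\le{}&w_t-\frac{3\eta p_t^2}{4G_{t-1}}-\frac{\eta\la\og_t,\xi_t\ra}{G_{t-1}}+L_0\eta^2r_t+L_1^2\eta^3G_{t-1}r_t^2\\
&+\kappa r_t^{3/2}w_t+\Lambda d_tw_{t+1}.
\end{align*}
Summing, and using \eqref{mart}, \eqref{sums} and \eqref{variation}, we obtain for $\tau\le l\le n$ that
\[
w_{l+1}+\frac\eta2\sum_{\tau<t\le l}\frac{p_t^2}{G_{t-1}}\le4D+2L_0\eta^2\log\frac{G_n}{G_\tau}+8\kappa\max_{\tau<t\le n+1}w_t.
\]
Since $8\kappa\le1/4$, we may take the maximum over $l$ and absorb the last term. This gives
\begin{equation}\label{stage2}
w_{n+1}+\frac\eta2\sum\frac{p_t^2}{G_{t-1}}\le6D+3L_0\eta^2\log\frac{G_n}{G_\tau}.
\end{equation}
We have $L_0\eta^2\le\kappa^2D$ and $\log x\le4x^{1/4}$. So the right side is at most $9D(G_n/G_*)^{1/4}$, and the induction is closed.

Finally, \eqref{hyp} and $M\le G_*\le G_\tau$ imply
\[
G_n^2\le G_\tau^2+(n-\tau)M^2(G_n/G_*)^{1/2}\le nG_\tau^{3/2}G_n^{1/2}.
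\]
Thus $\log(G_n/G_\tau)\le\frac23\log n$. Substituting this in \eqref{stage2} and \eqref{rfacts} proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We prove \eqref{rate} in all three settings. Let $\psi_t=\|g_t\|^2M^{-2}\mathbf 1\{w_t\le D\}\in[0,1]$. Since $e^{-\psi_t}\le1-\psi_t/2$, Lemma \ref{ville}(i) applies to $\E_t\psi_t/2-\psi_t$. Intersect its event with that of Proposition \ref{stable}. The total failure probability is at most $5e^{-\ell}<\delta$. Because $p_t^2\le\E_t\|g_t\|^2$,
\[
\sum_{t\le\min\{\tau,T\}}p_t^2\le2\sum_{t\le\min\{\tau,T\}}\|g_t\|^2+2M^2\ell\le2(G_*^2+M^2)+2M^2\ell\le3G_*^2.
\]
Writing $S=\sum_{t\le T}p_t^2$, we therefore have
\[
S\le3G_*^2+\frac{2D_T}\eta G_T,\qquad G_T^2\le G_0^2+2(1+B)S+2T(AD_T+C).
\]
Young's inequality gives
\[
S\le\cO\Big(G_*^2+\frac{D_TG_0}\eta+\frac{(1+B)D_T^2}{\eta^2}+\frac{D_T}\eta\sqrt{T(AD_T+C)}\Big).
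\]
As $G_*\le\cO((1+B)\ell D/\eta)$, this is \eqref{rate}.

By \eqref{D}, in every setting,
\begin{equation}\label{Dgeneral}
D\le\cO\bigg(w_1\Big(1+\frac{(1+B)\ell L_1w_1}{G_0}\Big)^{2\beta}\exp\frac{(1+300\omega)\ell}{(1-\beta)q}\bigg).
\end{equation}
In Settings I and II, $w_1=\Theta$ and $1/q\le3b\lambda^2\eta^2/\beta$. In Setting I this gives $\ell/q\le9\eta^2L_1^2/\beta\le\cO(1)$. In Setting II it gives $1/q\le36\sqrt B\eta^2L_1^2/\beta$. This proves \eqref{Dorder}.
\end{proof}

\subsection{Convex Optimization}
As in \cite{attia,yhl}, we first bound the distance to $x^*$ and then apply a regret inequality.

\begin{proof}[Proof of Theorem \ref{thm3}]
Work on the event of Proposition \ref{stable}, and set
\[
\Gamma=1+M/G_0,\quad\mathcal H=6(\Gamma^2+\log T),\quad R=\|x_1-x^*\|+11\eta\ell\sqrt{\mathcal H},\quad\mathcal R=R^2/\eta.
\]
For $t\le\tau$ we have $\|g_t\|\le b\Lambda w_t\le M$. Splitting at $\tau$ and using \eqref{rfacts}, we find
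\[
b\Lambda w_t\le\Gamma G_{t-1},\qquad\sum_{t\le T}\|g_t\|\Big(\frac1{G_{t-1}}-\frac1{G_t}\Big)\le\Gamma,\qquad\sum_{t\le T}r_t\le\log(T\Gamma^2)+\frac43\log T.
\]
Hence $\sum_{t\le T}\|g_t\|^2/G_{t-1}^2\le2\sum_{t\le T}r_t+2\Gamma^2\le\mathcal H$. By Proposition \ref{mom},
\begin{equation}\label{cross}
\sum_{t\le T}\big(\|s_t\|^2+2\|e_t\|\|s_t\|\big)\le(1+2\sqrt2)\sum_{t\le T}\|s_t\|^2\le4\eta^2\mathcal H.
\end{equation}

Define
\[
Z_t=-\frac{\la g_t,\ox_t-x^*\ra}{2R\sqrt{\mathcal H}\,G_{t-1}}\,\mathbf 1\{\|\ox_t-x^*\|\le2R,\ b\Lambda w_t\le\Gamma G_{t-1}\}.
\]
Then $|Z_t|\le1/2$, and $\E_tZ_t\le0$ by convexity. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, Lemma \ref{ville}(i) applies to $Z_t-Z_t^2$. Outside an event of probability $e^{-\ell}$, we get $\sum_{t\le n}Z_t\le1+\ell\le2\ell$ for all $n\le T$.

Suppose that $\|x_t-x^*\|\le R$ for $t\le n$. Then $\|\ox_t-x^*\|\le2R$ for these $t$, and
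\[
\sum_{t\le n}\la s_t,\ox_t-x^*\ra\le\eta R(4\ell\sqrt{\mathcal H}+2\Gamma)\le5\eta R\ell\sqrt{\mathcal H}.
\]
Expanding the squared distance and using \eqref{cross}, we obtain
\[
\|x_{n+1}-x^*\|^2\le\|x_1-x^*\|^2+10\eta R\ell\sqrt{\mathcal H}+4\eta^2\mathcal H\le R^2.
\]
By induction, $\|x_t-x^*\|\le R$ for all $t\in[T]$.

Next, we sum the identity
\[
\la g_t,\ox_t-x^*\ra=\frac{G_t}{2\eta}\big(\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2+\|s_t\|^2-2\la s_t,e_t\ra\big).
\]
As $G_t$ is nondecreasing, the sum is at most $G_T(R^2+4\eta^2\mathcal H)/(2\eta)\le\mathcal RG_T$. Put $\Sigma=\sum_{t\le T}\oD_t$. Lemma \ref{smooth}(ii) gives $A\oD_t+(1+B)p_t^2\le\hat A\oD_t$, so $G_T^2\le G_0^2+2(\hat A\Sigma+CT)$.

Finally, apply Lemma \ref{ville}(ii) to $-\la\xi_t,\ox_t-x^*\ra\mathbf 1\{\|\ox_t-x^*\|\le2R\}$, with $1/\mu=8R^2\hat A+R\sqrt{CT/\ell}$. Together with convexity, it yields
\[
\Sigma\le\mathcal R\sqrt{G_0^2+2(\hat A\Sigma+CT)}+\frac\Sigma4+3R\sqrt{CT\ell}+8R^2\hat A\ell.
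\]
Since $R\ell\le\mathcal R$, Young's inequality gives $\Sigma\le\cO(\mathcal RG_0+\mathcal R^2\hat A+\mathcal R\sqrt{CT})$. The theorem follows from Jensen's inequality. The total failure probability is at most $6e^{-\ell}<\delta$.
\end{proof}

\section{Analysis of the Dependence on the Confidence Level}\label{sec:lower}
\subsection{Upper Bounds}
\begin{proof}[Proof of the upper bounds in Theorem \ref{thm4}]
It suffices to treat the average. Take $\beta=1/2$. Up to factors independent of $T$ and $\delta$, the right side of \eqref{rate} is at most $\sqrt{D_T^m/T}+\ell^2D_T^2/T$. Therefore a bound $D\le\delta^{-\chi}\,\mathrm{poly}(\ell)$ implies $\mathcal N(\delta)\le\delta^{-m\chi}\,\mathrm{poly}(\ell)$. With \eqref{Dorder}, this proves (i) and the upper bound in (ii).

For (iii) we use Setting III, in which \eqref{Dgeneral} gives the exponent $\chi=2/q$. Here $b'-1\le(1+4\zeta)\sqrt B$. By concavity of the logarithm,
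\[
\frac2q=\frac{2(1+\zeta)^2\eta^2L_1^2}{(1-\zeta)^2\log(1+1/(b'-1))}\le\frac{(1+\zeta)^2(1+4\zeta)}{(1-\zeta)^2}\,\chi_*.
\]
Choose $\zeta$ so that the last fraction is at most $1+\zeta'$. Since $\eta^2L_1^2\le\chi_*$ and $q\ge2/((1+\zeta')\chi_*)$, both conditions in \eqref{standing} hold once $\chi_*$ is small in terms of $\zeta'$.
\end{proof}

\subsection{Lower Bounds}
In the hard instance, the noise first pushes the iterates up an exponential slope to a height of order $H$. This has probability about $H^{-1/\chi_*}$. The gradient then carries them onto a long, gently inclined plateau. By that time the accumulator has order at least $H$, and crossing the plateau takes order $H^m$ iterations.

Let $B>1$, $0<a\le\sqrt B-1$ and $\pi=\sqrt B/(1+a+\sqrt B)$. Given a vector $w$ with $\|w\|\le a\|\nabla f(x)\|$, consider the oracle
\begin{equation}\label{oracle}
g(x;z)=\begin{cases}w&\text{with probability }\pi,\\ \nabla f(x)+\frac{\sqrt B}{1+a}(\nabla f(x)-w)&\text{otherwise.}\end{cases}
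\end{equation}
It is unbiased, and its error is at most $\sqrt B\|\nabla f(x)\|$. The next lemma gives the speed of ascent when the first outcome keeps occurring.

\begin{lemma}\label{climb}
Let $v$ be a unit vector, let $c_1,\vartheta>0$, and suppose that $k=\vartheta\eta\le1/4$. If $g_t=-c_1e^{\vartheta\la v,\ox_t-x_1\ra}v$ for all $t\in[n]$, then
\[
\vartheta\la v,\ox_{n+1}-x_1\ra\ge\vartheta\la v,x_{n+1}-x_1\ra\ge\frac{2k^2}{1+6k}(n-n_0).
\]
The integer $n_0$ depends only on $k$ and $G_0/c_1$, and it is zero if $2kG_0\le c_1$.
\end{lemma}
\begin{proof}
By Proposition \ref{mom}, $e_t$ is a nonnegative multiple of $v$ of length at most $\eta$. Put $a_t=c_1e^{\vartheta\la v,x_t-x_1\ra}$ and $Q_t=G_t/a_t$. Then $a_t\le\|g_t\|\le e^ka_t$ and $\log(a_{t+1}/a_t)\ge k/Q_t$. For $t<n$ it follows that $Q_{t+1}^2\le\Psi(Q_t)$, where
\[
\Psi(Q)=Q^2e^{-2k/Q}+e^{2k}\le Q^2-2kQ+1+4k.
\]
The function $\Psi$ is increasing, and $\Psi(Q)\le Q^2-2k$ for $Q\ge Q_*:=(1+6k)/(2k)$. Hence $Q_t\le Q_*$ for $t>n_0:=\lceil(Q_1^2-Q_*^2)_+/(2k)\rceil$, where $Q_1^2=1+G_0^2/c_1^2$. Summing $\log(a_{t+1}/a_t)\ge k/Q_*$ over these $t$ proves the claim.
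\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In (i), $\chi\ell\le\cO(1)$. For (ii), take $f(x)=\Delta e^{L_1x}$, $x_1=0$ and the oracle \eqref{oracle} with $w=-af'(x)$. Let $n=\lfloor\frac12\sqrt B\log\frac1\delta\rfloor$. The first $n$ calls return $w$ with probability $\pi^n\ge e^{-2n/\sqrt B}\ge\delta$. Lemma \ref{climb} applies with $k=\eta L_1\le1/6$, $c_1=aL_1\Delta$ and $n_0=0$. It gives $f'(\ox_{n+1})\ge L_1\Delta e^{nk^2}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm4}]
It suffices to treat the minimum. Fix $a$ as in \eqref{oracle} and $c\in(0,1/4]$, and set
\[
h=c/8,\qquad\mu=\frac{L_1}{1+4c},\qquad\varrho=1-ch,\qquad y_0=2\log\frac4{ch}.
\]
Let $H\ge\Delta/h$ be large. In this proof, the positive constants $c_i$ and the terms $\cO(1)$ may depend on everything except $H$ and $\delta$.

\paragraph{Step 1: the function}
On $\R^3$, define the linear forms $y=\mu x^{(2)}$ and $u=\mu(x^{(1)}-cx^{(2)})$. Let
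\[
f(x)=H\,S(y)\,\Phi(u),\qquad S(y)=\frac1{1+e^{-y}},\qquad\Phi(u)=e^{\Delta u/H}+e^{hu}.
\]
Then $f^*=0$. Write $\varsigma=S'/S=1-S$ and $\psi=\Phi'/\Phi\in[\Delta/H,h]$. We have
\begin{equation}\label{grad}
\nabla f=\mu f\cdot(\psi,\ \varsigma-c\psi,\ 0),\qquad\mu f\psi\le\|\nabla f\|,\qquad\mu f\varsigma\le(1+c)\|\nabla f\|.
\end{equation}
Since $|S''|\le S'$ and $0\le\Phi''\le h\Phi'$,
\begin{align*}
\|\nabla^2f\|&\le\mu^2f\big(\varsigma+2\sqrt{1+c^2}\,\varsigma\psi+(1+c^2)h\psi\big)\\
&\le\mu^2f\big((1+c)\varsigma+c\psi\big)\le\mu\big((1+c)^2+c\big)\|\nabla f\|\le L_1\|\nabla f\|.
\end{align*}
So $f$ is $(L_0,L_1)$-smooth.

\paragraph{Step 2: the starting point and the oracle}
Consider the axis $x^{(1)}=x^{(3)}=0$, on which $u=-cy$. For $y\le0$ we have $\varsigma\ge1/2$, so $f$ increases with $y$ there, and $\frac12He^{\varrho y}\le f\le2He^{\varrho y}$. Let $x_1$ be the point of this half-axis where $f=\Delta$, and write $y(x_1)=-Y$. Then $\varrho Y=\log H+\cO(1)$.

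Let $I$ be the part of the axis with $-Y\le y<y_0+1$. By \eqref{grad},
\begin{equation}\label{axis}
\|\nabla f\|\ge\tfrac\mu2HS'(y)e^{-chy}\ge c_2e^{\varrho(y+Y)}\qquad\text{on }I.
\end{equation}
We also have $\|\nabla f\|>\varepsilon$ on $I$. For $y\le0$, \eqref{grad} gives $\|\nabla f\|\ge L_1\Delta/5$. For $y\ge0$, it follows from \eqref{axis} when $H$ is large.

On $I$, use the oracle \eqref{oracle} with $w=-ac_2e^{\varrho(y+Y)}(0,1,0)$. Elsewhere, return $\nabla f\pm\sqrt{Af}\,(0,0,1)$ with equal probabilities. This oracle is unbiased and satisfies \eqref{noise}.

\paragraph{Step 3: the ascent}
Let $k=\varrho\mu\eta$, and take $n_0$ from Lemma \ref{climb} with $\vartheta=\varrho\mu$ and $c_1=ac_2$. Put
\[
n_H=n_0+\Big\lceil\frac{1+6k}{2k^2}\varrho(Y+y_0+1)\Big\rceil=\frac{1+6k}{2k^2}\log H+\cO(1).
\]
With probability $\pi^{n_H}$, the first $n_H$ samples all select the first outcome in \eqref{oracle}. We work on this event. By Lemma \ref{climb}, there is a first $n\le n_H$ with $\ox_{n+1}\notin I$, and then $y(\ox_{n+1})\ge y_0+1$. Recall that $\|s_t\|,\|e_t\|\le\eta$ and $\mu\eta\le1/64$. So $x_{n+1}$ lies on the axis with $y_0\le y(x_{n+1})\le y_0+2$, and $y(\ox_n)\ge0$. In particular,
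\begin{equation}\label{Gbig}
G_n\ge\|g_n\|\ge ac_2e^{\varrho Y}\ge c_3H.
\end{equation}

\paragraph{Step 4: an invariant region}
Define
\[
\mathcal K=\{x:\ x^{(1)}\le0,\ y\ge0,\ hu+y/2\ge0\},\qquad\mathcal K'=\{x\in\mathcal K:\ y\ge y_0\}.
\]
The set $\mathcal K$ is a convex cone containing $(0,1,0)$ and $\pm(0,0,1)$, and $u\le0$ on it. Also $\mathcal K'+\mathcal K\subseteq\mathcal K'$ and $x_{n+1}\in\mathcal K'$.

On $\mathcal K'$ we have $\Phi\le2$, so $\psi\ge\frac h2e^{hu}\ge\frac h2e^{-y/2}$. The choice of $y_0$ then gives $\varsigma\le e^{-y}\le c\psi/2$. By \eqref{grad}, the vector $-\nabla f$ has a negative first coordinate, and
\begin{equation}\label{cone}
y(-\nabla f)\ge\tfrac c2\mu^2f\psi,\qquad u(-\nabla f)\ge-2\mu^2f\psi.
\end{equation}
As $h=c/8$, it follows that $-\nabla f\in\mathcal K$ at every point of $\mathcal K'$.

Each $e_t$ is a nonnegative combination of earlier steps. By induction, all $s_t$ and $e_t$ lie in $\mathcal K$, and $x_t,\ox_t\in\mathcal K'$ for $t>n$. The first coordinate of $\ox_t$ is negative for $t>n+1$, so the oracle is never called on $I$ again.

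\paragraph{Step 5: the delay}
Let $T$ be the first index with $u(\ox_T)<-H/(2\Delta)$, with $T=\infty$ if there is none. For $n<t<T$,
\[
f(\ox_t)\ge HS(y_0)e^{-1/2}\ge H/2,\qquad p_t\ge\mu f(\ox_t)\Delta/H\ge L_1\Delta/4>\varepsilon.
\]
Together with Step 2, this shows that $p_t>\varepsilon$ for every $t<T$. By \eqref{Gbig} and the choice of the oracle,
\begin{equation}\label{Gplateau}
G_t\ge\max\big\{c_3H,\ \sqrt{AH(t-n)/2}\big\}\qquad\text{for }n<t<T.
\end{equation}

Suppose that $T$ is finite. The sequence $u(x_t)$ is nonincreasing and changes by at most $1$ per step. Moreover, $u(x_t)-1\le u(\ox_t)\le u(x_t)$ and $u(x_{n+1})=\cO(1)$. Once $u(x_t)\le-h^{-1}\log H$, we have $f\psi\le H\Phi'\le\Delta+1$ at $\ox_t$. From then on, \eqref{cone} gives
\[
u(x_t)-u(x_{t+1})\le2\eta\mu^2(\Delta+1)/G_t.
\]
Summing these inequalities, we obtain
\[
\frac H{2\Delta}-\frac{\log H}h-2\le2\eta\mu^2(\Delta+1)\sum_{n<t<T}\frac1{G_t}.
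\]
By \eqref{Gplateau}, the sum is at most $T/(c_3H)$. If $A>0$, it is also at most $2\sqrt{2T/(AH)}$. Hence $T\ge c_4H^m$ for large $H$.

Finally, for small $\delta$ we can ensure $\pi^{n_H}>\delta$ with
\[
\log H=\frac{2k^2}{(1+6k)\log(1/\pi)}\log\frac1\delta-\cO(1).
\]
For this $H$ we have $\mathcal N(\delta)\ge c_4H^m$. Let $\delta\to0$, and then let $a,c\to0$. Since $k\to\eta L_1$ and $1/\pi\to1+B^{-1/2}$, the lower bound follows.
\end{proof}

\section{Conclusion}
Under generalized smoothness and relaxed affine variance noise, adaptive RSAG has two regimes. Its complexity is polylogarithmic in $1/\delta$ when $B<1$. It is polynomial when $B>1$, with an exponent that we have determined up to an absolute constant, and exactly to first order for small step sizes. With tuned constant step sizes, confidence has only an additive logarithmic cost.

Several questions remain. At $B=1$ we prove only the upper bound. We give no lower bounds for Theorems \ref{thm1} and \ref{thm3}, and we do not treat the sub-Gaussian form of \eqref{noise}.

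\begin{thebibliography}{99}\small
\bibitem{attia} A. Attia and T. Koren. SGD with AdaGrad stepsizes: full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. ICML, 2023.
\bibitem{chezhegov} S. Chezhegov et al. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. ICML, 2025.
\bibitem{crawshaw} M. Crawshaw and M. Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. arXiv:2505.04599, 2025.
\bibitem{fan} X. Fan, I. Grama and Q. Liu. Exponential inequalities for martingales with applications. Electron. J. Probab., 20, 2015.
\bibitem{faw} M. Faw, L. Rout, C. Caramanis and S. Shakkottai. Beyond uniform smoothness: a stopped analysis of adaptive SGD. COLT, 2023. arXiv:2302.06570.
\bibitem{gl} S. Ghadimi and G. Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. Math. Program., 156, 2016.
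\bibitem{gurbuz} M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli and L. Zhu. The heavy-tail phenomenon in SGD. ICML, 2021.
\bibitem{hong} Y. Hong and J. Lin. Revisiting convergence of AdaGrad with relaxed assumptions. arXiv:2402.13794, 2024.
\bibitem{kavis} A. Kavis, K. Y. Levy and V. Cevher. High probability bounds for a class of nonconvex algorithms with AdaGrad stepsize. ICLR, 2022.
\bibitem{khaled} A. Khaled and P. Richt\'arik. Better theory for SGD in the nonconvex world. TMLR, 2023.
\bibitem{liang} Y. Liang and L. Luo. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692, 2026.
\bibitem{lobanov} A. Lobanov, D. Dvinskikh and A. Gasnikov. Accelerated stochastic method under $(H_0,H_1)$-smoothness and heavy-tailed noise. arXiv:2609.33415, 2026.
\bibitem{streeter} M. Streeter and H. B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.
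\bibitem{vankov} D. Vankov, A. Rodomanov, A. Nedich, L. Sankar and S. U. Stich. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. arXiv:2410.10800, 2024.
\bibitem{wang} B. Wang, H. Zhang, Z.-M. Ma and W. Chen. Convergence of AdaGrad for non-convex objectives: simple proofs and relaxed assumptions. COLT, 2023.
\bibitem{ward} R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. JMLR, 21, 2020.
\bibitem{yhl} C. Yu, Y. Hong and J. Lin. Convergence analysis of stochastic accelerated gradient methods for generalized smooth optimizations. arXiv:2502.11125, 2025.
\bibitem{yulin} C. Yu and J. Lin. Convergence analysis of Nesterov's accelerated gradient descent under relaxed assumptions. arXiv:2610.33761, 2026.
\bibitem{zhang2} B. Zhang, J. Jin, C. Fang and L. Wang. Improved analysis of clipping algorithms for non-convex optimization. NeurIPS, 2020.
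\bibitem{zhang1} J. Zhang, T. He, S. Sra and A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. ICLR, 2020.
\end{thebibliography}

\appendix
\section{Complementary Lemmas}
Estimates of the following kind are standard \cite{zhang2,vankov}. We include a proof because we need the factor $1+1/\nu$ without convexity.

\begin{lemma}\label{smooth}
Let $f$ be $(L_0,L_1)$-smooth and bounded below, and put $p=\|\nabla f(x)\|$.
\begin{enumerate}[(i)]
\item If $\|y-x\|\le1/L_1$, then $\|\nabla f(y)-\nabla f(x)\|\le2(L_0+L_1p)\|y-x\|$ and
\[
f(y)\le f(x)+\la\nabla f(x),y-x\ra+(L_0+L_1p)\|y-x\|^2.
\]
\item For every $\nu\ge1$,
\[
p^2\le4L_0F(x)+4L_1^2F(x)^2,\qquad p\le\Big(1+\frac1\nu\Big)L_1\Big(F(x)+\frac{\nu L_0}{L_1^2}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $e^r-1\le2r$ on $[0,1]$ and integration along the segment.

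For (ii), assume $p>0$ and put $u=L_1p/L_0$. Follow the unit-speed flow $\dot x=-\nabla f/\|\nabla f\|$ from $x$. Along it, $\varphi=L_0+L_1\|\nabla f\|$ is locally Lipschitz, with $|\dot\varphi|\le L_1\varphi$ almost everywhere. So the gradient norm at time $s$ is at least $\frac{L_0}{L_1}((1+u)e^{-L_1s}-1)$. In particular, the flow exists for $s<\log(1+u)/L_1$. Integrating the decrease of $f$ gives
\[
F(x)\ge\frac{L_0}{L_1^2}\big(u-\log(1+u)\big).
\]
From $u-\log(1+u)\ge u^2/(2(1+u))$ we get $p^2\le2(L_0+L_1p)F(x)$, and Young's inequality gives the first bound. The second follows from $\log(1+u)\le\sqrt u\le u/(1+\nu)+\nu$.
\end{proof}

Ville's inequality states that a nonnegative supermartingale $(S_n)$ satisfies $\mathbb P(\sup_nS_n\ge x)\le\E S_0/x$ for $x>0$. We use two standard consequences.

\begin{lemma}\label{ville}
Let $Z_t$ be determined by $z_1,\dots,z_t$. Each conclusion below holds for all $n$ simultaneously, with probability at least $1-e^{-\ell}$.
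\begin{enumerate}[(i)]
\item If $\E_te^{Z_t}\le1$ for all $t$, then $\sum_{t\le n}Z_t\le\ell$.
\item If $\E_tZ_t=0$ and $|Z_t|\le\sigma_t$ with $\sigma_t$ predictable, and $\mu>0$ is fixed, then $\sum_{t\le n}Z_t\le\frac\mu2\sum_{t\le n}\sigma_t^2+\ell/\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply Ville's inequality to $\exp(\sum_{t\le n}Z_t)$. For (ii), Hoeffding's lemma shows that (i) applies to $\mu Z_t-\mu^2\sigma_t^2/2$.
\end{proof}

Bounding the exponential of a quadratic by an affine function is a familiar route to self-normalized martingale inequalities; see \cite{fan}. The version below is designed for variables with mean $1$ and upper bound $n$.

\begin{lemma}\label{scalar}
For real numbers $n>1$, $a>0$ and $z\le n$,
\[
\Big(1-\frac1n\Big)^{2az+a^2z^2}\le1-\frac{2a}{1+2a}\cdot\frac{z-1}{n-1}.
\]
\end{lemma}
\begin{proof}
Put $u=az$, $w=2u+u^2\ge-1$ and $k=2/(1+2a)$. The claim is that $(1-1/n)^w\le1-k(u-a)/(n-1)$.

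If $u\le0$ and $w\ge0$, the left side is at most $1$ and the right side is at least $1$.

If $-1\le w<0$, Bernoulli's inequality bounds the left side by $1-w/(n-1)$. Since $1-k/2=ka\le1$,
\[
-w+k(u-a)=-u^2-(2-k)u-ka\le(1-k/2)^2-ka\le0,
\]
which gives the claim.

If $u>0$, the left side is at most $e^{-w/n}\le1-w/(n+w)$. Using $u\le na$, we have
\[
\frac{n+w}w\le\frac{na}u+\frac n{2u}=\frac n{ku}.
\]
Hence $w/(n+w)\ge ku/n\ge k(u-a)/(n-1)$, where the last step uses $u\le na$ again.
\end{proof}

\end{document}
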